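# Metropolized Integrators of Every Pathwise Order, without Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider any SDE with smooth coefficients on a domain of $\mathbb R^n$ and a known smooth positive invariant probability density. The noise may be multiplicative, degenerate or absent, and no reversibility is assumed. For every $p$ we construct integrators that preserve the invariant distribution exactly, are ergodic at every step size, and have pathwise order $p$. The order holds in probability for non-exploding solutions, and in mean square under growth, moment and local monotonicity conditions. Cost is counted in pointwise evaluations of the coefficients and finitely many derivatives, with functionals of the Brownian path treated as free. If a potential for the stationary current is supplied, a step needs boundedly many evaluations, all near the current point. Without this potential, the cost is bounded on average in equilibrium, and the mean-square estimate holds from equilibrium. We also prove that, in dimension at least two, no consistent integrator that sees only the drift and is exact for all admissible drifts can be local.

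## 1. Introduction

**Purpose of the Paper.** Bou-Rabee and Vanden-Eijnden [8] showed that an explicit integrator for an SDE with known invariant density can be both

- **(i)** ergodic with respect to exactly that density, and
- **(ii)** pathwise convergent to the SDE.

They obtained strong order $3/4$ for overdamped Langevin dynamics and strong order $1$ for inertial Langevin dynamics. Their method requires detailed balance, possibly after a momentum flip.

We show that (i) and (ii) are compatible at every order, for every smooth SDE on a Euclidean domain with a smooth positive invariant probability density. The role of detailed balance is taken over by a potential for the stationary probability current, called a *stream matrix*. When a stream matrix is supplied, a local algorithm achieves (i) and (ii). When it is not, they can still be achieved at bounded mean cost in equilibrium. However, no consistent algorithm that is exact for all admissible drifts can then be local.

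**Motivation.** The published extensions of [8] that we know of meet three difficulties.

- *Order.* Fathi and Stoltz [12] raised the strong order to $1$ for overdamped dynamics on a torus. They note that a still smaller rejection rate would not improve their estimate.
- *Noise.* For multiplicative noise, the results of [7, 12, 22] concern weak accuracy for reversible equations.
- *Currents.* A Metropolis–Hastings step produces a reversible chain, and so suppresses a nonreversible drift [10]. For this reason [11] accepts a bias. Lifted schemes [20] carry a sign that changes at each rejection, so in equilibrium they follow the time-reversed drift half of the time. The method of [4] needs a vorticity kernel compatible with the proposal.

Exact simulation [3, 5] avoids discretization error, but needs ellipticity and a priori bounds on the coefficients.

Our main tool is a lift of the SDE by one angle. The lifted equation is driven by vector fields that each preserve the invariant measure. Given a stream matrix, it is generated, through squares and Lie brackets, by fields that change sign under a half turn of the angle. Each of their flows can be Metropolized, even though the SDE has no symmetry.

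The lift is analogous to the Eells–Elworthy–Malliavin construction of Brownian motion from the frame bundle. Replacing a Brownian path by a polygonal path with the same truncated signature is a standard idea from rough paths and cubature [14, 18]. Flipping upon rejection goes back to Horowitz [15]. When there is no stream matrix we use a different rejection rule, which runs the chain backward. Its cost is controlled by an identity of Kac's type; see [9] for another use of Kac's formula in sampling.

These are existence and impossibility results. The number of stages is large, and we have not tried to reduce it.

**Organization of the Paper.** Section 2 states the results and Section 3 gives examples. Sections 4 and 5 treat integrators with and without a stream matrix. Section 6 concludes, and Section 7 proves three deferred lemmas.

## 2. Main Results

### 2.1 Integrators with a Stream Matrix

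Let $\mathcal O\subset\mathbb R^n$ be open and connected, and consider

$$dY=b(Y)\,dt+\sqrt2\,\sigma(Y)\,dW. \tag{2.1}$$

Here $W$ is an $m$-dimensional Brownian motion. The drift $b$ and the columns $\sigma_1,\dots,\sigma_m$ of $\sigma$ are smooth on $\mathcal O$.

Throughout, $\mu(dx)=e^{-U(x)}dx$ is an invariant probability measure with $U\in C^\infty(\mathcal O)$. This means that the solution with initial law $\mu$ never leaves $\mathcal O$ and has law $\mu$ at all times. The algorithms need $U$ only up to an additive constant.

We regard vector fields as differential operators and set $\operatorname{div}_\mu X=\nabla\cdot X-XU$. The generator is

$$L=\sum_k\big(\sigma_k\sigma_k+(\operatorname{div}_\mu\sigma_k)\sigma_k\big)+c,\qquad c=b-\sum_k\big((\sigma_k\cdot\nabla)\sigma_k+(\operatorname{div}_\mu\sigma_k)\sigma_k\big). \tag{2.2}$$

The stationary current is $e^{-U}c$. A *stream matrix* is a smooth antisymmetric matrix field $Q$ such that $cf=\operatorname{div}_\mu(Q\nabla f)$ for all smooth $f$. The following is a version of the representation theorems in [1, 19].

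**Lemma 2.1.** *We have $\operatorname{div}_\mu c=0$, and a stream matrix exists.*

An *evaluation* returns the coefficients and $U$, with their derivatives up to an order depending only on $p$, at one point. It also reports whether that point lies in $\mathcal O$. Operations on Brownian paths and on auxiliary random variables are not counted.

Fix an integer $p\ge1$ and put $t_k=kh$. Section 4 defines the *Metropolis-adjusted flow algorithm* (MAFA). It is a Markov chain $(X_k)$ on $\mathcal O$, with kernel $P_h$, driven by the same $W$ as (2.1) and by independent auxiliary variables.

**Main Result I: Exactness and Strong Convergence of MAFA.**

**Theorem 2.1 (MAFA Invariance and Ergodicity).** *Suppose that a stream matrix is among the coefficients that can be evaluated. There is $N=N(n,m,p)$ such that, for every $h>0$:*

- **A)** *A step makes at most $N+1$ evaluations. The evaluation points and $X_{k+1}$ lie within distance $1$ of $X_k$.*
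- **B)** *$\mu P_h=\mu$.*
- **C)** *$\|P_h^k(x,\cdot)-\mu\|_{TV}\to0$ as $k\to\infty$, for every $x\in\mathcal O$.*

Set $\ell(x)=1+|x|+1/\operatorname{dist}(x,\mathcal O^c)$, omitting the last term if $\mathcal O=\mathbb R^n$. Mean-square estimates use the following conditions. The third is of the type used in [16].

**Assumption 2.1.**

- **A)** Each of $\nabla U,b,\sigma$ (and $Q$, if used), and each of their derivatives, is bounded by a constant times a power of $\ell$.
- **B)** $\mathbb E\sup_{t\le T}\ell(Y(t))^r<\infty$ for every $r$.
- **C)** There is a continuous $\kappa\ge0$ with $\mathbb E\exp\big(r\int_0^T\kappa(Y(t))dt\big)<\infty$ for every $r$, such that whenever $|x-y|\le 1/(2\ell(y))$,
$$2\langle x-y,b(x)-b(y)\rangle+2\|\sigma(x)-\sigma(y)\|_F^2\le\kappa(y)|x-y|^2. \tag{2.3}$$

**Theorem 2.2 (MAFA Strong Accuracy).** *Let $X_0=Y(0)$ be independent of the driving variables, and suppose that $Y$ almost surely stays in $\mathcal O$ on $[0,T]$.*

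- **A)** *With no growth conditions, $\mathbb P\big(\max_{t_k\le T}|X_k-Y(t_k)|>h^p\big)\to0$ as $h\to0$.*
- **B)** *Under Assumption 2.1, there is $C$ such that for all small $h$,*
$$\Big(\mathbb E\max_{t_k\le T}|X_k-Y(t_k)|^2\Big)^{1/2}\le Ch^p.$$

If the exact solution may use a different Brownian motion, then for Langevin equations the approximation lasts for polynomially long times, without any monotonicity condition.

**Theorem 2.3 (Long-Time Accuracy from Equilibrium).** *Assume 2.1(A) and $\int\ell^r d\mu<\infty$ for every $r$. Suppose that $\sigma$ is a constant invertible matrix, or that (2.1) is the inertial Langevin equation (3.1) with $\gamma>0$. For small $h$, MAFA started from $\mu$ can be coupled with a stationary solution $Y$ so that*
$$\mathbb P\Big(\max_{t_k\le h^{-p}}|X_k-Y(t_k)|>h^p\Big)\le Ch^p.$$

### 2.2 Integrators without a Stream Matrix

A stream matrix always exists, but it is not a local function of the drift. Section 5 defines the *rewind-adjusted flow algorithm* (RAFA), which evaluates only $U$, $b$ and $\sigma$.

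**Main Result II: Exactness from the Drift Alone.**

**Theorem 2.4 (RAFA).** *For every $h>0$, a step of RAFA terminates almost surely from every point, and Theorem 2.1(B) and (C) hold. When $X_k\sim\mu$, the mean number of evaluations in a step is at most a constant depending only on $n,m,p$.*

*RAFA also satisfies Theorems 2.2(A) and 2.3, and it satisfies Theorem 2.2(B) when $X_0\sim\mu$, under their respective hypotheses.*

**Main Result III: Locality is Lost.** Let $n\ge2$, let $\mu$ be the standard Gaussian measure, and consider

$$dY=(-Y+c(Y))\,dt+\sqrt2\,dW,\qquad c\in\mathcal C:=\{c\in C_c^\infty(\mathbb R^n;\mathbb R^n):\operatorname{div}_\mu c=0\}.$$

Every one of these equations preserves $\mu$. Write $L^c$ for the generator.

A *drift-based integrator* is a measurable rule, one for each $h\in(0,h_0)$, of the following kind. Given $x$ and a random seed, it adaptively chooses an almost surely finite number of points. At each it learns $c$ and all its derivatives. It then outputs $X_1$. Let $P_h^c$ be its kernel. Its *reach* $\mathcal R$ is the largest distance from $x$ to an evaluation point or to $X_1$.

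The rule is *exact* if $\mu P_h^c=\mu$ for all $c\in\mathcal C$ and $h<h_0$. It is *consistent* if $h^{-1}(P_h^cf-f)\to L^cf$ in $L^1_{\rm loc}$ for each fixed $c\in\mathcal C$ and $f\in C_c^\infty$.

**Theorem 2.5 (No Local Drift-Based Integrator).** *For every exact and consistent drift-based integrator and every $R<\infty$,*
$$\lim_{h\to0}\ \frac1h\,\sup_{c\in\mathcal C}\ \mathbb P^c_\mu(\mathcal R>R)=\infty .$$
*In particular, its reach cannot be bounded.*

Both MAFA and RAFA are consistent, by Lemma 4.6. Thus the stream matrix cannot be dropped from Theorem 2.1, and no replacement for RAFA can have bounded reach.

## 3. Illustration

**Overdamped Langevin.** For a reversible diffusion, with any $\sigma$, one takes $Q=0$. For $dY=(-I+J)\nabla U\,dt+\sqrt2\,dW$ with $J$ constant and antisymmetric, one takes $Q=J$. For the latter equation on $\mathbb R^n$, suppose that the derivatives of $U$ grow polynomially and that the drift is one-sided Lipschitz. Then Assumption 2.1 holds from every initial point, with constant $\kappa$.

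**Inertial Langevin.** Let $H(u,v)=|v|^2/2+\mathcal V(u)$ and

$$du=v\,dt,\qquad dv=-\nabla\mathcal V(u)\,dt-\gamma v\,dt+\sqrt{2\gamma/\beta}\,dW. \tag{3.1}$$

Here $U=\beta H+\text{const}$ and $Q=\mathbb J/\beta$, where $\mathbb J$ is the canonical symplectic matrix. A rejection in MAFA leaves both $u$ and $v$ unchanged.

Let $\mathcal V$ be a polynomial of degree $2s$ with $\mathcal V\ge|u|^{2s}/C-C$. Since $Le^{\beta H/2}\le Ce^{\beta H/2}$, the variable $\sup_{t\le T}H(Y(t))$ has an exponential tail, from a fixed point or from $\mu$. We may take $\kappa=C(1+|u|^{2s-2})$, which is $o(H)$ at infinity. So Assumption 2.1 holds. This covers the quartic oscillator of [8] without the global Lipschitz hypothesis on the flow made there.

For Lennard-Jones particles in $\mathbb R^3$ with harmonic confinement, let $\mathcal O$ be the phase space with collisions removed. Then Assumption 2.1(A) holds and $\ell$ has all moments under $\mu$. Theorems 2.1, 2.2(A) and 2.3 apply.

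## 4. Integrators with a Stream Matrix

### 4.1 Preliminaries

**The Circle Lift.** Let $E=\mathcal O\times(\mathbb R/2\pi\mathbb Z)$, with points $z=(x,\theta)$. Let $\bar\mu$ be the product of $\mu$ and the uniform law, and let $\varphi(x,\theta)=(x,\theta+\pi)$. For a vector field $X$ on $\mathcal O$, define

$$X^+=\cos\theta\,X-\sin\theta\,(\operatorname{div}_\mu X)\,\partial_\theta,\qquad X^-=\sin\theta\,X+\cos\theta\,(\operatorname{div}_\mu X)\,\partial_\theta .$$

Call a field on $E$ *odd* if its components change sign under $\varphi$.

**Lemma 4.1 (Lift).** *The fields $X^\pm$ are odd and satisfy $\operatorname{div}_{\bar\mu}X^\pm=0$. Moreover,*

$$\bar L:=\sum_{k,\pm}(\sigma_k^\pm)^2+c=L+\sum_k(\operatorname{div}_\mu\sigma_k)^2\,\partial_\theta^2 . \tag{4.1}$$

*If $Q$ is a stream matrix with columns $Q_l$, and $e_l$ are the coordinate fields, then*

$$c=\tfrac12\sum_{l,\pm}[Q_l^\pm,e_l^\pm]\quad\text{on }E. \tag{4.2}$$

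*Proof.* Oddness is clear. In each divergence, the $x$ and $\theta$ contributions cancel.

Let $a=\operatorname{div}_\mu X$ and $\tilde a=\operatorname{div}_\mu\tilde X$. Since $X^++iX^-=e^{i\theta}(X+ia\partial_\theta)$,

$$\sum_\pm\tilde X^\pm X^\pm=\operatorname{Re}\big[(\tilde X-i\tilde a\partial_\theta+\tilde a)(X+ia\partial_\theta)\big]=\tilde XX+\tilde aX+a\tilde a\,\partial_\theta^2 .$$

Taking $X=\tilde X=\sigma_k$ gives (4.1). Antisymmetrizing gives

$$\sum_\pm[\tilde X^\pm,X^\pm]f=\operatorname{div}_\mu\big((Xf)\tilde X-(\tilde Xf)X\big),$$

with $\theta$ as a parameter on the right. Take $\tilde X=Q_l$ and $X=e_l$, and sum over $l$. The right side becomes $\operatorname{div}_\mu((Q-Q^T)\nabla f)=2cf$. ∎

Let $W'$ be an independent copy of $W$. For a solution $Y$ of (2.1), put

$$\Theta(t)=\theta+\sqrt2\sum_k\int_0^t(\operatorname{div}_\mu\sigma_k)(Y)\,dW'^k,\qquad B^++iB^-=\int_0^{\cdot} e^{i\Theta}\,d(W+iW'). \tag{4.3}$$

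By Lévy's theorem, $B=(B^+,B^-)$ is a Brownian motion in $\mathbb R^{2m}$. We also have

$$\sum_\pm\sigma_k^\pm\,dB^{\pm,k}=\sigma_k\,dW^k+(\operatorname{div}_\mu\sigma_k)\,\partial_\theta\,dW'^k .$$

Hence, by Itô's formula and (4.1), $Z=(Y,\Theta)$ satisfies

$$dF(Z)=\sqrt2\sum_{k,\pm}\sigma_k^\pm F(Z)\,dB^{\pm,k}+\bar LF(Z)\,dt \tag{4.4}$$

for smooth $F$. So (2.1) is the projection of a Stratonovich equation all of whose fields are divergence free for $\bar\mu$.

**Factorization into Flows.** Fix

$$q=8p+11,\qquad M=8q+8,\qquad K=2M+3,\qquad \delta=h^{q+1}.$$

Let $V_1,\dots,V_{2m}$ be the fields $\sqrt{2h}\,\sigma_k^\pm$. Let $V_{2m+1},\dots,V_D$ be the fields $\sqrt{h/2}\,Q_l^\pm$ and $\sqrt{h/2}\,e_l^\pm$.

Let $\Gamma$ be the homomorphism from the free algebra on letters $\mathsf e_1,\dots,\mathsf e_D$ to differential operators with $\Gamma(\mathsf e_i)=V_i$. By (4.2), there is a Lie polynomial $\eta$, independent of $h$ and of the coefficients, with $\Gamma(\eta)=hc$. Put $\mathsf e_0=\eta+\frac12\sum_{i=1}^{2m}\mathsf e_i^2$. Then $\Gamma(\mathsf e_0)=h\bar L$.

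Let $\mathbb G$ be the free nilpotent group of step $M$. It consists of the exponentials of Lie polynomials in the algebra truncated above degree $M$. When applying $\Gamma$, we regard its elements as polynomials of degree at most $M$.

For a Brownian motion $B$ on $[0,h]$, set $\omega(s)=h^{-1/2}B(hs)$ and $\omega^0(s)=s$. Let $\mathsf S(B)=S(1)\in\mathbb G$, where $S(0)=1$ and, in the truncated algebra,

$$dS=S\Big(\sum_{i=1}^{2m}\mathsf e_i\circ d\omega^i+\eta\,ds\Big)=S\sum_{i=0}^{2m}\mathsf e_i\,d\omega^i . \tag{4.5}$$

The law of $\mathsf S(B)$ does not depend on $h$, has all moments, and has mean $\exp(\mathsf e_0)$, truncated at degree $M$.

We use the following form of Chow's theorem [13, Lemma 1.40]. There are $N$ and $C$ such that every $g\in\mathbb G$ can be written

$$g=\exp(a_1)\cdots\exp(a_N),\qquad a_j\in\operatorname{span}(\mathsf e_1,\dots,\mathsf e_D),\quad|a_j|\le C(1+\|g\|). \tag{4.6}$$

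We choose the lexicographically smallest such factorization, which is a Borel function of $g$. Each $\Gamma(a_j)$ is an odd, divergence-free vector field.

**Regular Points.** Call $x$ *$h$-regular* if the closed ball $\mathcal B_x$ of radius $h^{1/20}$ about $x$ lies in $\mathcal O$, and if $\nabla U,b,\sigma$ (and $Q$, if used) and their derivatives up to order $K$ are bounded by $h^{-1/20}$ on $\mathcal B_x$. Over such a ball,

$$\|V_i\|_{C^{K-1}}\le Ch^{7/20}. \tag{4.7}$$

In the local estimates, constants and the meaning of "small $h$" depend only on $n,m,p$, and on the test function if there is one. A probability is *negligible* if it is $O(h^r)$ for every $r$.

### 4.2 MAFA and its Properties

**A Metropolized Flow.** For a smooth field $V$ on $E$, define

$$\Psi_V=\sum_{k=0}^M\frac{V^k\,\mathrm{id}}{k!},\qquad \Sigma_V=I+D\Psi_V\,D\Psi_V^T .$$

Here $\theta$ is treated as a real coordinate; $\Psi_V-\mathrm{id}$ and $\Sigma_V$ are periodic in it. Let $G_V(z,\cdot)$ be the Gaussian density on $\mathbb R^{n+1}$ with mean $\Psi_V(z)$ and covariance $\delta^2\Sigma_V(z)$.

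A *$V$-trial* from $z$ proposes $y\sim G_V(z,\cdot)$. It rejects without an evaluation if $|y-z|\ge1/N$, and it rejects if $y\notin E$. Otherwise it accepts with probability

$$1\wedge\frac{e^{-U(y)}G_{-V}(y,z)}{e^{-U(z)}G_V(z,y)} . \tag{4.8}$$

Let $A_V$ be the sub-Markov kernel on $E$ of accepted moves, and let $r_V=1-A_V1$. The kernel $A_V$ has a density that is positive when $|y-z|<1/N$, and $r_V>0$ everywhere. By (4.8),

$$\int F_1\,A_VF_2\,d\bar\mu=\int F_2\,A_{-V}F_1\,d\bar\mu . \tag{4.9}$$

A *$V$-stage* makes one $V$-trial. It moves to $y$ on acceptance and to $\varphi(z)$ on rejection.

**Lemma 4.2 (Invariance of a Stage).** *If $V$ is odd, a $V$-stage preserves $\bar\mu$.*

*Proof.* Oddness gives $G_V(\varphi z,\varphi y)=G_{-V}(z,y)$, and hence $r_V\circ\varphi=r_{-V}$. By (4.9), accepted moves carry $\bar\mu$ to $(1-r_{-V})\bar\mu$. Rejected moves contribute the image of $r_V\bar\mu$ under $\varphi$, which is $r_{-V}\bar\mu$. ∎

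**The Algorithm.** Given $X_k=x$, and with time counted from $t_k$, MAFA proceeds as follows.

1. Draw a fresh uniform angle $\theta$, and set $z_0=(x,\theta)$.
2. Let $\hat\Theta(t)$, $0\le t\le h$, be the Itô–Taylor polynomial [17] of the process $\Theta$ in (4.3), started from $z_0$. It retains the terms with at most $M$ iterated integrals against $(t,W,W')$. Its coefficients come from one evaluation at $x$.
3. Set $\hat B^++i\hat B^-=\int e^{i\hat\Theta}d(W+iW')$ and $g=\mathsf S(\hat B)$. Factor $g$ as in (4.6).
4. For $j=1,\dots,N$, obtain $z_j$ from $z_{j-1}$ by a $\Gamma(a_j)$-stage.
5. Let $X_{k+1}$ be the $x$-component of $z_N$.

By Lévy's theorem, $\hat B$ is exactly a Brownian motion conditionally on the past and on $z_0$. Thus $g$ is independent of $z_0$. Step 2 serves only to align the chain with the prescribed $W$. Drawing $g$ directly from its law gives the same kernel.

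**Ergodicity.**

*Proof of Theorem 2.1.* Evaluations occur at $x$ and at no more than $N$ proposals. Each stage moves the $x$-component by less than $1/N$. This proves (A).

If $X_k\sim\mu$, then $z_0\sim\bar\mu$ conditionally on $g$. Lemma 4.2 now gives (B).

For (C), a stage either makes an absolutely continuous move or leaves the $x$-component fixed. Since stages preserve $\bar\mu$, they map absolutely continuous measures to absolutely continuous measures. Therefore

$$P_h(x,dy)=k_h(x,y)\,dy+r(x)\,\delta_x(dy).$$

The event that all trials are accepted shows that $k_h(x,y)>0$ for almost every $y\in\mathcal O$ with $|y-x|<1/N$. In particular $r(x)<1$.

Since $\mathcal O$ is connected, the chain is $\mu$-irreducible. It is aperiodic because both $P_h(x,\cdot)$ and $P_h^2(x,\cdot)$ have positive density near $x$. An irreducible aperiodic chain with invariant probability $\mu$ converges in total variation from $\mu$-almost every point [21, Theorem 1]. For an arbitrary $x$, apply dominated convergence to

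$$P_h^k(x,\cdot)=r(x)^k\delta_x+\sum_{j<k}r(x)^j\int k_h(x,y)\,P_h^{k-1-j}(y,\cdot)\,dy. \qquad ∎$$

**Local Accuracy.** The next two lemmas are proved in Section 7. In both, $x$ is $h$-regular and $h$ is small.

**Lemma 4.3 (Accuracy of a Trial).** *Let $\operatorname{div}_{\bar\mu}V=0$ and $\|V\|_{C^{K-1}}\le h^{1/4}$ over $\mathcal B_x$. Let $\phi$ be the time-one flow of $V$, and let the $x$-component of $z$ lie within $h^{1/20}/2$ of $x$. With probability at least $1-h^{q+1/2}$, a $V$-trial from $z$ is accepted and lands within $h^{q+1/2}$ of $\phi(z)$.*

**Lemma 4.4 (Stochastic Taylor Estimate).** *Let $Y(0)=x$, and let $z_0$ and $g$ be as in the algorithm. Write $\Pi(x,\theta)=x$. With probability at least $1-C\delta^2$, the process $Y$ stays in $\mathcal B_x$ on $[0,h]$ and $|Y(h)-\Gamma(g)\Pi(z_0)|\le\delta$.*

**Lemma 4.5 (Local Accuracy of MAFA).** *Let $X_0=Y(0)=x$ be $h$-regular, with $h$ small. With probability at least $1-h^q$, the solution exists on $[0,h]$, all trials are accepted, and $|X_1-Y(h)|\le h^q$.*

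*Proof.* Since $g$ has all moments, $\max_j|a_j|\le h^{-1/20}$ except with negligible probability. Condition on such a $g$. By (4.7), each field $\Gamma(a_j)$ satisfies the hypothesis of Lemma 4.3.

Its flow $\phi_j$ is $2$-Lipschitz and moves points by $O(h^{1/4})$. All the points considered therefore remain over the half-size ball. Apply Lemma 4.3 $N$ times. With conditional probability at least $1-Nh^{q+1/2}$, all trials are accepted and

$$|z_N-\phi_N\circ\dots\circ\phi_1(z_0)|\le2^Nh^{q+1/2}.$$

Let $F$ be a coordinate function or a function in $C_c^\infty(\mathcal O)$. Taylor's formula along each flow, starting with the last, gives

$$F(\phi_N\circ\dots\circ\phi_1(z_0))=\sum_{k_1+\dots+k_N\le M}\frac{\Gamma(a_1)^{k_1}\cdots\Gamma(a_N)^{k_N}F(z_0)}{k_1!\cdots k_N!}+O(h^{(M+1)/4}).$$

The remainder has this size because each of its terms contains $M+1$ fields of size $h^{1/4}$. By (4.6), the sum equals $\Gamma(g)F(z_0)$. On the same event, then,

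$$|F(z_N)-\Gamma(g)F(z_0)|\le Ch^{q+1/2}. \tag{4.10}$$

Take $F=\Pi$ and use Lemma 4.4. ∎

**Lemma 4.6 (Weak Consistency).** *For $f\in C_c^\infty(\mathcal O)$, uniformly on compact subsets of $\mathcal O$,*
$$P_hf=\sum_{j=0}^p\frac{h^j}{j!}L^jf+O(h^{p+1}).$$

*Proof.* All points of a compact set are $h$-regular for small $h$. Use (4.10), with the Cauchy–Schwarz inequality on the exceptional event, to get $P_hf(x)=\mathbb E\,\Gamma(g)f(z_0)+O(h^{q/2})$.

The mean of $g$ is the truncation of $\exp(\mathsf e_0)$. Each monomial of $\mathsf e_0^j$ carries a factor $h^j$ under $\Gamma$, and none is truncated when $j\le p$. Finally, $\Gamma(\mathsf e_0^j)f=h^jL^jf$ by (4.1). ∎

**Remark 4.1.** By Tchakaloff's theorem [2], an integrable random vector has the same mean as some finitely supported law on its range. Drawing $g$ from such a law leaves the proofs of Theorem 2.1 and Lemma 4.6 unchanged. This weak version of MAFA needs no iterated integrals, and its finitely many factorizations can be tabulated in advance.

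**Strong Accuracy.** Choose a continuous $\Lambda\ge2\ell$ such that $\Lambda(y)$ bounds the quantities in the definition of regularity on the ball of radius $1/(2\ell(y))$ about $y$. Under Assumption 2.1(A), we may take $\Lambda=C\ell^C$.

If $\Lambda(y)\le h^{-1/20}/2$ and $|x-y|\le h^{1/20}$, then $x$ is $h$-regular and $|x-y|\le1/(2\ell(y))$.

*Proof of Theorem 2.2.* By smoothness, some continuous $\kappa\ge0$ satisfies (2.3). For part (B), use the one in Assumption 2.1. Put

$$\mathcal K(t)=\int_0^t\kappa(Y)\,ds,\qquad \tau_h=\inf\{t:\Lambda(Y(t))\ge h^{-1/20}/2\ \text{ or }\ \mathcal K(t)\ge\log(1/h)\}.$$

On $[t_k,t_{k+1})$, let $\tilde Y$ solve (2.1) from $X_k$ with the same $W$. Call step $k$ *bad* if $|X_{k+1}-\tilde Y(t_{k+1}-)|>h^q$. At the end of the first bad step, omit the jump of $\tilde Y$. Let $\nu$ be the earliest of:

- the last grid time in $[0,T]$;
- the time $\tau_h$;
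- the first time that $|\tilde Y-Y|\ge h^{q/2}$;
- the end of the first bad step.

Up to time $\nu$, the process $\tilde Y$ stays in $\mathcal O$. On $\{t_k<\nu\}$, the point $X_k$ is $h$-regular. By Lemma 4.5, the probability that $\nu$ ends a bad step is at most $Th^{q-1}$.

Let $\Delta(t)=e^{-\mathcal K(t)/2}|\tilde Y(t)-Y(t)|$, stopped at $\nu$. By Itô's formula and (2.3), $\Delta^2$ is a bounded supermartingale between grid times. By Jensen's inequality, so is $\Delta$. Its jumps are at most $h^q$, so $\mathbb E\Delta(\nu)\le Th^{q-1}$.

Since $\mathcal K(\nu)\le\log(1/h)$, Markov's inequality gives

$$\mathbb P\big(|\tilde Y(\nu)-Y(\nu)|\ge h^{q/2}\big)\le Th^{(q-3)/2}.$$

Combining these bounds,

$$\mathbb P\Big(\max_{t_k\le T}|X_k-Y(t_k)|\ge h^{q/2}\Big)\le2Th^{(q-3)/2}+\mathbb P(\tau_h\le T). \tag{4.11}$$

The set $Y([0,T])$ is almost surely compact in $\mathcal O$, so $\mathbb P(\tau_h\le T)\to0$. This proves (A).

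Under Assumption 2.1, Markov's inequality shows that $\mathbb P(\tau_h\le T)$ is negligible. Also $|X_k-X_0|\le k$, so

$$\mathbb E\max_{t_k\le T}|X_k-Y(t_k)|^4\le Ch^{-4}. \tag{4.12}$$

By (4.11), (4.12) and the Cauchy–Schwarz inequality,

$$\mathbb E\max_{t_k\le T}|X_k-Y(t_k)|^2\le h^q+Ch^{-2}h^{(q-3)/4}\le Ch^{2p}. \qquad ∎$$

**Long-Time Accuracy.**

*Proof of Theorem 2.3.* Let $T_h$ be the exact transition kernel. Let $x$ and $y$ be points from which the solution does not explode, with $x$ being $h$-regular and $|x-y|\le h^q$. We claim that

$$\|T_h(x,\cdot)-T_h(y,\cdot)\|_{TV}\le Ch^{q-2}. \tag{4.13}$$

Choose a deterministic path $\lambda$ with $\lambda(0)=y-x$ and $\lambda(h)=0$. If $\sigma$ is invertible, take it linear. For (3.1), take $\lambda=(e,\dot e)$ with $e$ the cubic Hermite interpolant. In both cases $|\lambda|\le Ch^{q-1}$ and $|\dot\lambda|\le Ch^{q-2}$.

Let $Y$ start at $x$. The equation

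$$\sqrt2\,\sigma\alpha=\dot\lambda+b(Y)-b(Y+\lambda)$$

can be solved for $\alpha$; for (3.1) this is because the position component of the right side vanishes. We have $|\alpha|\le Ch^{q-2}$ until $Y$ has moved a distance $h^{1/20}/2$, and we set $\alpha=0$ afterward. That exit occurs by time $h$ with negligible probability.

Before the exit, $Y+\lambda$ solves (2.1) from $y$ with noise $W+\int\alpha\,dt$. Girsanov's theorem and Pinsker's inequality give (4.13).

Now couple step by step from $X_0=Y(0)\sim\mu$. Draw $X_{k+1}$ together with an exact step from $X_k$, as in Lemma 4.5. Then couple $Y(t_{k+1})$ maximally to that exact step. If $X_k$ is $h$-regular and $|X_k-Y(t_k)|\le h^q$, the same distance bound holds at step $k+1$ except with probability $Ch^{q-2}$.

Since $X_k\sim\mu$, the probability that $X_k$ is not $h$-regular is negligible, uniformly in $k$. A union bound over $h^{-p-1}$ steps gives a total of $Ch^{q-p-3}\le Ch^p$. ∎

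## 5. Integrators without a Stream Matrix

### 5.1 RAFA and its Properties

Keep $V_1,\dots,V_{2m}$, but take $D=2m+1$, $V_D=hc$ and $\eta=\mathsf e_D$. By (2.2), these fields are computed from $U,b,\sigma$. They satisfy (4.7), and again $\Gamma(\mathsf e_0)=h\bar L$.

The fields $\Gamma(a_j)$ are still divergence free, but they are no longer odd. RAFA is the algorithm of Section 4.2 with these fields and the following rule in place of the flip.

**Rewinding.** If the $V$-trial from $z$ is rejected, make successive $(-V)$-trials starting from $z$, moving at each acceptance. Stop at the first rejection, and output the current point.

**Lemma 5.1 (Invariance and Cost of Rewinding).** *A rewinding stage terminates almost surely from every point and preserves $\bar\mu$. Started from $\bar\mu$, it makes on average at most one backward trial.*

*Proof.* Write $A=A_V$, $A^*=A_{-V}$, $r=r_V$ and $r^*=r_{-V}$. Since $r=1-A1$,

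$$\sum_{k<j}A^kr=1-A^j1 . \tag{5.1}$$

By (4.9) and (5.1), the mean number of backward trials is

$$\int r\sum_{k\ge0}(A^*)^k1\,d\bar\mu=\int\sum_{k\ge0}A^kr\,d\bar\mu\le1 .$$

As $r>0$, it follows that $(A^*)^k1\to0$ almost everywhere. Since $A^*$ has a density, the convergence holds everywhere. This proves termination.

By symmetry $A^k1\to0$, so (5.1) gives $\sum_kA^kr=1$. The stage acts on bounded functions by $F\mapsto AF+r\sum_k(A^*)^k(r^*F)$. By (4.9), the $\bar\mu$-integral of this function is

$$\int(1-r^*)F\,d\bar\mu+\int r^*F\sum_kA^kr\,d\bar\mu=\int F\,d\bar\mu . \qquad ∎$$

*Proof of Theorem 2.4.* Termination follows from Lemma 5.1. If $X_k\sim\mu$, then conditionally on $g$ each stage starts and ends with law $\bar\mu$. This gives invariance and a mean of at most $2N+1$ evaluations.

A rewinding stage either stays at $z$ or makes an absolutely continuous move, and its kernel dominates $A_V$. So the proof of Theorem 2.1(C) applies.

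Lemmas 4.3–4.6 use only the event that all trials are accepted, together with the boundedness of $f$ in Lemma 4.6. They therefore hold for RAFA, as do (4.11) and the proof of Theorem 2.3.

It remains to check (4.12) when $X_0\sim\mu$. By invariance,

$$\mathbb E\max_{t_k\le T}|X_k|^4\le(1+T/h)\int|x|^4\,d\mu,$$

and the integral is finite by Assumption 2.1(B). ∎

### 5.2 The Obstruction to Locality

An exact chain has zero net flux through a hyperplane. We send a current across the hyperplane in a wide channel and return it through a tube too thin to be noticed.

*Proof of Theorem 2.5.* We may assume $R\ge2$. Put $\varepsilon_h=\sup_c\mathbb P_\mu^c(\mathcal R>R)$, and write $x=(x_1,x')$.

*The drifts.* Fix $\Phi>0$ and a smooth $\psi$ supported in the unit ball of $\mathbb R^{n-1}$, with $\int\psi=\Phi$. For $|w|\ge4R$ and $0<s\le1$, let $\psi_{w,s}=s^{1-n}\psi((\cdot-w)/s)$.

The function $\psi-\psi_{w,s}$ has integral zero, so it is the divergence of a smooth compactly supported field $\zeta$ on $\mathbb R^{n-1}$. Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ on $[-4R,4R]$. Then

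$$c_{w,s}(x)=e^{U(x)}\Big(\chi(x_1)\,(\psi-\psi_{w,s})(x'),\ -\chi'(x_1)\,\zeta(x')\Big)$$

belongs to $\mathcal C$. Fix one of these fields, independently of $h$, and call it $c_*$.

*The flux.* Let $f(x)=f_0(x_1)$, where $f_0$ is smooth with values in $[0,1]$, equals $0$ on $(-\infty,-1]$, and equals $1$ on $[1,\infty)$. Define

$$I^c(A)=\int_A(P_h^cf-f)\,d\mu,\qquad \mathcal S=\{|x_1|\le2R\},\qquad \mathcal D=\mathcal S\cap\{|x'|\le2R\}.$$

Let $c=c_{w,s}$, and use the same seed for all drifts. We compare them in three regions.

1. A step from outside $\mathcal S$ with reach at most $R$ does not change $f$. So $|I^c(\mathcal S^c)|+|I^0(\mathcal S^c)|\le2\varepsilon_h$.

2. Within distance $R$ of $\mathcal D$, the fields $c$ and $c_*$ agree with all their derivatives. So $|I^c(\mathcal D)-I^{c_*}(\mathcal D)|\le\varepsilon_h$.

3. Within distance $R$ of $\mathcal S\setminus\mathcal D$, the field $c$ vanishes with all its derivatives outside the tube $\{|x'-w|\le s\}$. So
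$$|I^c(\mathcal S\setminus\mathcal D)-I^0(\mathcal S\setminus\mathcal D)|\le\varepsilon_h+\mathbb P^0_\mu(\text{some evaluation point lies in the tube}).$$

The last probability concerns the run with $c=0$, which has finitely many evaluation points. As $s\to0$, it tends to the probability that one of these points has $x'=w$. That limit is zero for all but countably many $w$. For the given $h$, choose such a $w$.

Exactness gives $I^c(\mathbb R^n)=I^0(\mathbb R^n)=0$. Combining the three estimates and letting $s\to0$,

$$|I^{c_*}(\mathcal D)-I^0(\mathcal D)|\le4\varepsilon_h .$$

Replace $f$ by a function in $C_c^\infty$ with values in $[0,1]$ that agrees with $f$ within distance $R$ of $\mathcal D$. This changes the left side by at most $2\varepsilon_h$. Consistency for the two fixed drifts $c_*$ and $0$ now yields

$$6\liminf_{h\to0}\frac{\varepsilon_h}h\ \ge\ \int_{\mathcal D}c_*\cdot\nabla f\,d\mu=\int f_0'\,dx_1\int\psi\,dx'=\Phi .$$

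Since $\Phi$ is arbitrary, the theorem follows. ∎

## 6. Conclusion

For smooth SDEs with a known smooth positive invariant density, exact invariance imposes neither detailed balance nor a ceiling on the pathwise order. One extra angle turns the equation into one driven by measure-preserving fields. Chow's theorem reduces a time step to finitely many of their flows, and each flow can be adjusted with a rejection probability of any prescribed order.

A stream matrix makes these flows reversible under a half turn, so rejections are handled on the spot. Without one, rewinding restores exactness at a mean cost, in equilibrium, of at most one extra trial per stage. Theorem 2.5 shows that some nonlocal mechanism is then unavoidable.

The number of stages grows quickly with $p$ and with the dimension, and the pathwise schemes use high derivatives and functionals of the Brownian path. We leave open whether the number of stages can be made independent of the dimension.

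## 7. Proof of Lemmas 2.1, 4.3 and 4.4

**Proof of Lemma 2.1.** Let $f$ be smooth on $\mathbb R^n$, with $\nabla f$ supported in a compact subset of $\mathcal O$. Then $f$ and $Lf$ are bounded, and stationarity gives $\int Lf\,d\mu=0$.

The part of $Lf$ in (2.2) involving $\sigma$ is $\sum_k\operatorname{div}_\mu((\sigma_kf)\sigma_k)$, which integrates to zero. So $j=e^{-U}c$ satisfies $\int j\cdot\nabla f\,dx=0$. Taking $f\in C_c^\infty(\mathcal O)$ gives $\nabla\cdot j=0$.

Every closed one-form with compact support in $\mathcal O$ extends by zero to $\mathbb R^n$, where it equals $df$ for such an $f$. Thus the closed $(n-1)$-form $\iota_j\,dx$ pairs to zero with $H_c^1(\mathcal O)$. By Poincaré duality, $H^{n-1}(\mathcal O)\cong H^1_c(\mathcal O)^*$ [6, §5], this form is exact. For $n=1$ this means $j=0$.

In coordinates, $j_l=\sum_i\partial_iS_{il}$ for a smooth antisymmetric $S$. Then $Q=e^US$ is a stream matrix. ∎

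**Proof of Lemma 4.3.** Over the ball of radius $\frac34h^{1/20}$ about $x$, the maps $\phi^{\pm1}$ are defined and $\|\phi^{\pm1}-\mathrm{id}\|_{C^2}\le Ch^{1/4}$. Taylor's formula along the flow gives

$$\|\Psi_{\pm V}-\phi^{\pm1}\|_{C^1}\le Ch^{(M+1)/4}\le\delta^2 .$$

Put $J=D\phi(z)$. Then $\Sigma_V(z)=I+JJ^T+O(\delta^2)$, which is close to $2I$.

Write the proposal as $y=\Psi_V(z)+\delta\xi$, with $\xi\sim\mathcal N(0,\Sigma_V(z))$. Except with negligible probability, $\langle\xi\rangle:=1+|\xi|\le h^{-1/10}$. On this event, $|y-\phi(z)|\le h^{q+1/2}$, $y\in E$ and $|y-z|<1/N$.

Expanding at $\phi(z)$ gives

$$\begin{aligned}
\Psi_{-V}(y)-z&=\delta J^{-1}\xi+O(\delta^2\langle\xi\rangle^2),\\
\Sigma_{-V}(y)&=I+J^{-1}J^{-T}+O(\delta\langle\xi\rangle)=J^{-1}\Sigma_V(z)J^{-T}+O(\delta\langle\xi\rangle),\\
U(y)&=U(\phi(z))+O(h^{-1/20}\delta\langle\xi\rangle).
\end{aligned}$$

By the first two lines, the exponents of the two Gaussian densities agree up to $O(\delta\langle\xi\rangle^3)$. Including their normalizations,

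$$\frac{G_{-V}(y,z)}{G_V(z,y)}=\det J\cdot\exp\big(O(\delta\langle\xi\rangle^3)\big).$$

Since $\operatorname{div}_{\bar\mu}V=0$, Liouville's formula gives $e^{-U(\phi(z))}\det J=e^{-U(z)}$. The ratio in (4.8) is therefore $\exp(O(\delta h^{-3/10}))$. The rejection probability on our event is $O(h^{q+7/10})$, which proves the lemma. ∎

**Proof of Lemma 4.4.** Put $\rho=h^{(M+1)/4}\le\delta^2$, and let $\tau$ be the exit time of $Y$ from the interior of $\mathcal B_x$. Before $\tau$, the coefficients $b$ and $\sigma$ are $O(h^{-1/20})$. By the Burkholder–Davis–Gundy (BDG) inequality, $\mathbb P(\tau\le h)$ is negligible.

We use one remainder estimate twice. Rescale time to $[0,1]$ and iterate Itô's formula $M+1$ times for a coordinate function of $Z$, up to time $\tau$. Each remainder is an iterated integral whose integrand is a product of $M+1$ operators applied to that function, evaluated at the stopped process. These operators have order at most two, and their coefficients have $C^{K-1}$ norm at most $h^{1/4}$. The integrand is therefore $O(\rho)$. By BDG, the remainder is $O(\rho)$ in every $L^r$.

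*Expansion in $(W,W')$.* The operators are $\sqrt{2h}\,\sigma_k$, $\sqrt{2h}\,(\operatorname{div}_\mu\sigma_k)\partial_\theta$ and $h\bar L$. For the coordinate $\theta$, the estimate reads

$$\sup_{t\le h}\big\|(\Theta(t)-\hat\Theta(t))\mathbf 1_{t<\tau}\big\|_{L^r}\le C_r\rho .$$

Define $B$ by (4.3), using $\hat\Theta$ in place of $\Theta$ from time $\tau$ on. Then $B$ and $\hat B$ are Brownian motions. They are integrals against $(W,W')$ of rotations whose difference is $O(\rho)$ in every $L^r$.

Induction on the number of integrations, using BDG and Hölder's inequality, shows that their rescaled iterated Itô integrals differ by $O(\rho)$ in every $L^r$. By (4.5),

$$\|\mathsf S(B)-g\|_{L^2}\le C\rho . \tag{7.1}$$

*Expansion in $B$.* By (4.4), the operators are now $\Gamma(\mathsf e_i)$ for $0\le i\le2m$. Let $I_{i_1\dots i_k}$ be the iterated Itô integrals of the rescaled $B$, with $i_1$ innermost. On $\{\tau>h\}$,

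$$Y(h)=\sum_{k\le M}\ \sum_{i_1,\dots,i_k}I_{i_1\dots i_k}\,\Gamma(\mathsf e_{i_1}\cdots\mathsf e_{i_k})\Pi(z_0)+O_{L^2}(\rho).$$

Iterating (4.5) shows that $\mathsf S(B)$ is the truncation at degree $M$ of $\sum I_{i_1\dots i_k}\mathsf e_{i_1}\cdots\mathsf e_{i_k}$. By (4.7), the monomials removed by this truncation contribute $O_{L^2}(\rho)$. Together with (7.1), this gives

$$\big\|\big(Y(h)-\Gamma(g)\Pi(z_0)\big)\mathbf 1_{\tau>h}\big\|_{L^2}\le C\delta^2 .$$

Chebyshev's inequality completes the proof. ∎
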